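\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,dsfont,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bd}{\mathscr{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bl}{{\diamond}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\iprod}[1]{\left\langle#1\right\rangle}

\begin{document}
\title{Iterates of Self-Similar Copulas\\ and Poisson Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A copula is \emph{non-atomic} when its mass lies on an implicit relation $f(x)=g(y)$ with measure-preserving $f$ and $g$. For the self-similar copula $C_A$ of a transformation matrix $A$, this property depends only on the zero pattern of $A$. We ask what remains of the relation in the $*$-iterates $C_A^n$.

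For every lazy, finitely supported random walk whose steps generate a finitely presented monoid, we construct a factorizable self-similar copula whose iterates, from the second on, have the Poisson boundary of the walk as their associated $\sigma$-algebra. For groups, the iterates distinguish finite groups, infinite groups with trivial boundary, and non-trivial boundaries. For each fixed $n\ge2$, the set of rational matrices $A$ with $C_A^n$ non-atomic is $\Pi^0_3$-complete. Convergence of the iterates to independence is undecidable, and there is a rational matrix whose iterates converge to a non-computable copula.
\end{abstract}

\section{Introduction}

A bivariate copula $C$ determines a stationary Markov chain $X_0,X_1,\dots$ with uniform marginals, and the copula of $(X_0,X_n)$ is the iterate $C^n=C*\dots*C$ \cite{DNO}. The independence copula $\Pi$ gives a chain that forgets its past in one step. At the other extreme, $X_0$ and $X_1$ may be \emph{implicitly dependent}: $f(X_0)=g(X_1)$ almost surely for some measure-preserving $f$ and $g$. Sumetkijakan \cite{Sum} attached two $\sigma$-algebras $\sigma_C$ and $\sigma_C^*$ to a copula and showed that such $f$ and $g$ exist exactly when both are non-atomic. The basic examples are the \emph{factorizable} copulas $L*R$, with $L$ left invertible and $R$ right invertible. See \cite{DO,CS,YSSS} for their connection with idempotents and with measures of dependence.

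For the self-similar copulas $C_A$ of Fredricks, Nelsen and Rodr\'iguez-Lallena \cite{FNR}, a single step is well understood. If $A$ splits into at least two blocks, then $C_A$ is non-atomic, and it is factorizable when the blocks have rank one \cite[Theorems 5.5 and 5.7]{Sum}. If $A$ does not split, a theorem of Witsenhausen \cite{Wit} shows that $\sigma_{C_A}$ is trivial. The iterates are equally simple when the columns and the rows of $A$ induce the same partition of $[0,1]$, as for the idempotent copulas of \cite{TF}: they are again self-similar and are governed by the powers of a finite stochastic matrix. When the partitions differ, we know of no information on the limit beyond what holds for all copulas, such as the convergence of Ces\`aro means to an idempotent \cite{Tru}.

We ask which implicit relations can survive the iteration of a self-similar copula, and whether their survival can be read from $A$. The surviving relation can be the Poisson boundary of any lazy, finitely supported random walk whose steps generate a finitely presented monoid. More precisely, we construct a matrix $A$ with blocks of rank one such that the digits of $x\in[0,1]$ spell the steps of the walk, $\sigma_{C_A^n}$ consists of the boundary events for every $n\geq 2$, and $C_A^n$ converges to the corresponding idempotent (Theorem \ref{thm:main}). For a walk on a group, the maximal correlation of $C_A^n$ tends to zero exactly when the group is finite, and $C_A^n\to\Pi$ exactly when the boundary is trivial (Theorem \ref{thm:groups}).

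The second question has a negative answer. For rational $A$ it is undecidable whether $C_A^n\to\Pi$ (Theorem \ref{thm:mixing}), and the limit can be a non-computable copula (Theorem \ref{thm:limit}). For implicit dependence we find the exact degree of difficulty. At lag one it is a question of connectedness of a finite graph, while at any fixed lag $n\ge2$ it is $\Pi^0_3$-complete (Theorem \ref{thm:complete}). Thus even an oracle for the halting problem would not decide it.

Several ideas are borrowed. Local moves that preserve the product of a word were studied on finite chains by Balasubramanian, Gopalakrishnan, Khudorozhkov and Lake \cite{BGKL}, and the boundary theory is that of \cite{KV}. Undecidable ergodicity is known for probabilistic cellular automata \cite{BMM}, and non-computable ergodic limits for general computable systems \cite{AGT}. These results do not cover $C_A$, whose pairs of digits are independent and identically distributed. Here the interaction comes entirely from reading the same point in two different partitions.

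Section \ref{sec:back} collects notation and known facts. The copula of a presentation is constructed in Section \ref{sec:pres}, where its iterates are computed. Section \ref{sec:groups} treats groups and gives examples. The last section concerns computability.

\section{Background on copulas and random walks}\label{sec:back}

Let $\lambda$ be Lebesgue measure on $I=[0,1]$. Sets, functions and $\sigma$-algebras are identified modulo null sets, and $\norm{\cdot}$ is the $L^2$ norm. If $X,Y$ are uniform with copula $C$, the Markov operator of $C$ and its adjoint are
\[T_Cf(x)=\EE[f(Y)\mid X=x],\qquad T_C^*f(y)=\EE[f(X)\mid Y=y],\]
and $T_{C*D}=T_CT_D$. The \emph{maximal correlation} $\rho(C)$ is the norm of $T_C$ on the functions of mean zero. The modified Sobolev norm satisfies
\begin{equation}\label{eq:sob}
\norm{C}_S^2=\int_0^1\Bigl(\norm{T_C\one_{[0,y]}}^2+\norm{T_C^*\one_{[0,y]}}^2\Bigr)\,dy,
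\end{equation}
and the same formula holds for differences of copulas.

Following \cite{Sum}, let $\sigma_C$ consist of the Borel sets $B$ for which $T_C\one_B$ is an indicator function, and define $\sigma_C^*$ likewise from $T_C^*$. These are $\sigma$-algebras, and $T_C$ is an isomorphism between their measure algebras \cite[Proposition 3.1]{Sum}. The copula is called \emph{non-atomic} if they have no atoms, and \emph{totally atomic} if their atoms have total measure one.

\begin{lem}\label{lem:norm}
A function $f\in L^2$ is $\sigma_C$-measurable if and only if $\norm{T_Cf}=\norm f$.
\end{lem}
\begin{proof}
We have $\EE(f(Y)-T_Cf(X))^2=\norm f^2-\norm{T_Cf}^2$. So the norms agree exactly when $f(Y)$ is a function of $X$, that is, when $\one_B(Y)$ is a function of $X$ for every set $B=\set{f\le t}$.
\end{proof}

A \emph{transformation matrix} $A=[a_{ij}]$ has nonnegative entries with sum one and no zero row or column. We always assume at least two rows and two columns. As in \cite{Sum}, $i$ numbers the columns and $j$ the rows. The column sums divide $I$ into consecutive intervals. Repeating this division inside each interval assigns a sequence of \emph{column digits} to almost every point, and \emph{row digits} are defined in the same way. Let $(i_n,j_n)$ be independent pairs with law $[a_{ij}]$, let $X$ have column digits $(i_n)$, and let $Y$ have row digits $(j_n)$. The copula of $(X,Y)$ satisfies the fixed point equation of \cite{FNR}, so it is the \emph{self-similar copula} $C_A$.

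Let $G=\iprod{\Sigma\mid\mathcal R}$ be a finite monoid presentation, and let $\pi(u)\in G$ be the value of a word $u$. We assume that $\Sigma$ contains a \emph{blank} letter $\bl$ and that $\mathcal R$ contains the relation $\bl=1$. Fix a strictly positive probability vector $\nu$ on $\Sigma$. Let $s_1,s_2,\dots$ be the coordinates of $(\Sigma^\N,\PP)$, where $\PP=\nu^\N$, and let $[u]$ be the set of sequences beginning with $u$. The \emph{random walk} is $g_n=\pi(s_1\cdots s_n)$. A finitely presented monoid has a finite presentation on each of its finite generating sets. So this setting covers all finitely supported step distributions that generate $G$ and are \emph{lazy}, meaning that they charge the identity.

A function $h$ on $G$ is \emph{harmonic} if $h(g)=\sum_s\nu(s)h(g\pi(s))$. If $h$ is also bounded, the martingale $h(g_n)$ converges. The \emph{Poisson boundary} $\Bd$ is the $\sigma$-algebra generated by these limits. We use two classical facts about a group $G$; see \cite{KV,Woe}. If $\Bd$ is trivial, then $G$ is amenable. If $G$ is infinite, then $\max_g\PP(g_n=g)\to0$.

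\section{The copula of a presentation}\label{sec:pres}

Fix $\ell\ge2$ such that both sides of every relation have length at most $\ell$.

\begin{defn}
Let $\approx$ be the smallest equivalence relation on $\Sigma^\ell$ such that
\[u\bl^{\ell-|u|}\approx v\bl^{\ell-|v|}\quad\text{for }(u,v)\in\mathcal R,\qquad s\bl w\approx\bl sw\quad\text{for }s\in\Sigma,\ w\in\Sigma^{\ell-2}.\]
The $i$th \emph{window} consists of the positions $i,\dots,i+\ell-1$. A \emph{move at $i$} replaces the word in this window by an equivalent one. On $\Hs=L^2(\Sigma^\N,\PP)$, let $P_i$ be the conditional expectation given the class of the word in the $i$th window and all letters outside it.
\end{defn}

Equivalent words have the same value in $G$, and $P_if=f$ exactly when $f$ is invariant under moves at $i$. If the windows at the points of a set $J$ are disjoint, the corresponding projections commute, and we write $P_J=\prod_{i\in J}P_i$.

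\begin{lem}\label{lem:moves}
Let $u,v$ be words of equal length. Suppose that the relations transform $u$ into $v$ through words of length at most $|u|+r$. If a word $z$ contains at least $r+\ell$ blanks, then for every $\omega\in\Sigma^\N$ finitely many moves at positions $i\le|uz|$ transform $uz\omega$ into $vz\omega$.
\end{lem}
\begin{proof}
A blank can be exchanged with its neighbour, so we may bring $r+\ell$ blanks from $z$ to the end of $u$. Represent each word of the derivation by padding it on the right with blanks to length $|u|+r+\ell$. At least $\ell$ padding blanks are always present. To replace a factor $u'$ by $v'$, bring $\ell-|u'|$ of them next to $u'$, make the move, and return the $\ell-|v'|$ resulting blanks to the padding. When $v$ is reached, put the padding back into $z$.
\end{proof}

\begin{prop}\label{prop:inv}
A function $f\in\Hs$ is fixed by every $P_i$ if and only if it is $\Bd$-measurable. For $B\in\Bd$, the formula $h_B(\pi(u))=\PP(B\mid[u])$ defines a harmonic function, and $\one_B=\lim h_B(g_n)$.
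\end{prop}
\begin{proof}
A move changes only finitely many $g_n$, so $\Bd$-measurable functions are invariant. Conversely, let $B$ be invariant under all moves and put $h(u)=\PP(B\mid[u])$. Almost every sequence has infinitely many blanks. Hence Lemma \ref{lem:moves} gives $h(u)=h(v)$ whenever $|u|=|v|$ and $\pi(u)=\pi(v)$. In particular $h(u\bl z)=h(uz\bl)$. Averaging over words $z$ of a given length yields
\[h(u\bl)=\PP(B\mid[u]\cap\set{s_n=\bl})\qquad\text{for all }n>|u|.\]
The right side tends to $h(u)$, as one sees by approximating $B$ by cylinder events. So $h(u\bl)=h(u)$, and $h(u)$ depends only on $\pi(u)$. The resulting function $h_B$ is harmonic, and $h_B(g_n)\to\one_B$ by martingale convergence. Thus $B\in\Bd$. Apply this to the sublevel sets of $f$.
\end{proof}

Suppose that a set $Z$ of positive probability is not split by $\Bd$, that is, each $B\in\Bd$ contains $Z$ or is disjoint from it. Then $Z$ lies in an atom of $\Bd$, namely $\set{\PP(Z\mid\Bd)>0}$. We use this in the next proposition, whose second assertion is classical.

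\begin{prop}\label{prop:dich}
$\Bd$ is non-atomic or totally atomic. If $G$ is a group, then $\Bd$ is non-atomic or trivial.
\end{prop}
\begin{proof}
For $B\in\Bd$ and $g=\pi(u)$, the set $B_g=\set{\omega\colon u\omega\in B}$ has indicator $\lim h_B(gg_n)$. So it belongs to $\Bd$ and does not depend on the choice of $u$. If $F$ is an atom, it follows that $\set{u\omega\colon\omega\in F}$ is not split by $\Bd$. The union of the atoms therefore has conditional probability at least $\PP(F)$ in every cylinder, and so it has probability one.

If $G$ is a group, the maps $B\mapsto B_g$ are invertible and hence permute the atoms. For an atom $F$ of largest probability, $h_F(g)=\PP(F_g)$ attains its maximum at the identity. By harmonicity $h_F$ is constant, so $\PP(F)=1$.
\end{proof}

We now add two marker bits to each letter. Order the set $\Sigma\times\set{0,1}^2$ in any way and give the digit $(s,\epsilon,\delta)$ the weight $\nu(s)/4$. Expansion in these digits identifies $(I,\lambda)$ with a product of three independent tracks $s$, $\epsilon$ and $\delta$. A word $u$ of digits corresponds to an interval, whose length $\lambda_u$ is the product of the weights. Through the first track we regard $\Hs$ as a subspace of $L^2(I)$ and $\Bd$ as a $\sigma$-algebra on $I$.

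\begin{defn}\label{def:A}
A \emph{column word} is a single digit with $\epsilon=0$, or a word of $\ell$ digits whose first digit has $\epsilon=1$. \emph{Row words} are defined with $\delta$ in place of $\epsilon$. The \emph{colour} of a word of length one is its letter in $\Sigma$. The colour of a word of length $\ell$ is the $\approx$-class of its first track.

The column words partition $I$, as do the row words; list each family in the order of its intervals. By symmetry, the column words and the row words of a colour $\kappa$ have the same total weight $m_\kappa$. The \emph{matrix of the presentation} is $A=[a_{uv}]$, where
\[a_{uv}=\begin{cases}\lambda_u\lambda_v/m_\kappa&\text{if $u$ and $v$ both have colour }\kappa,\\0&\text{if their colours differ.}\end{cases}\]
\end{defn}

This is a square transformation matrix of order $2|\Sigma|\bigl(1+(4|\Sigma|)^{\ell-1}\bigr)$, with column sums $\lambda_u$ and row sums $\lambda_v$. It has one block of rank one for each colour, so $C_A$ is factorizable by \cite[Theorem 5.7]{Sum}. For rational $\nu$ it is rational and can be computed from the presentation, since $\approx$ is the closure of an explicit relation on a finite set.

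The column digits of a point are obtained by cutting its expansion, from the left, into column words. Let $J=J(\epsilon)$ be the set of positions at which a column word of length $\ell$ begins. We have $i\in J$ whenever $\epsilon_i=1$ and $\epsilon_j=0$ for all positions $j$ with $i-\ell<j<i$. Hence
\begin{equation}\label{eq:J}
\PP(i\in J)\ge2^{-\ell}\qquad\text{for all }i.
\end{equation}
Write $T=T_{C_A}$, let $Q$ be the orthogonal projection onto $\Hs$, and put $K=\EE P_J$. As an average of orthogonal projections, $K$ is a positive semidefinite contraction of $\Hs$.

\begin{lem}\label{lem:T}
For $f\in\Hs$ we have $Tf(s,\epsilon,\delta)=P_{J(\epsilon)}f(s)$. In particular $QTf=Kf$ and $\norm{Tf}^2=\iprod{Kf,f}$. Moreover,
\begin{equation}\label{eq:powers}
T^n=TK^{n-2}QT\qquad\text{for }n\ge2.
\end{equation}
\end{lem}
\begin{proof}
Given $X$, one obtains $Y$ by replacing each column word, independently, by a row word of the same colour chosen in proportion to its weight. The replacement has the same length. On the first track it keeps the words of length one and resamples each window at $J$ within its class. This proves the first formula, and the next two follow by averaging over $\epsilon$.

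The sequence of colours of the column words does not depend on $\delta$. So $Tf$ is a function of $(s,\epsilon)$ for every $f\in L^2(I)$. Similarly, $T^*f$ is a function of $(s,\delta)$. If $Q_1$ and $Q_2$ are the conditional expectations given $(s,\epsilon)$ and $(s,\delta)$, then $T=Q_1T=TQ_2$ and $Q_2Q_1=Q$. Thus $T^2=TQT$, and \eqref{eq:powers} follows by induction.
\end{proof}

\begin{thm}\label{thm:main}
Let $A$ be the matrix of a finite monoid presentation with blank letter and strictly positive weights $\nu$, and let $\Bd$ be the Poisson boundary of the walk. Then
\[\sigma_{C_A^n}=\sigma^*_{C_A^n}=\Bd\qquad\text{for every }n\ge2.\]
In the modified Sobolev norm, $C_A^n$ converges to the idempotent copula $C_\infty$ whose Markov operator is $T_\infty=\EE[\,\cdot\mid\Bd]$. The invariant sets of the Markov chain generated by $C_A$ are exactly the sets in $\Bd$.
\end{thm}
\begin{proof}
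For $f\in\Hs$ we have $\iprod{(1-K)f,f}=\EE\norm{f-P_Jf}^2$. By \eqref{eq:J} and Proposition \ref{prop:inv}, this vanishes exactly when $f\in L^2(\Bd)$. The spectral theorem gives $K^n\to T_\infty$ strongly on $\Hs$.

By Lemma \ref{lem:T}, $T$ fixes every function in $L^2(\Bd)$. So does $T^*$, which is obtained by exchanging the marker tracks. Hence $TT_\infty=T_\infty T=T_\infty$, and \eqref{eq:powers} shows that $T^n\to T_\infty$ strongly. The same holds for $T^*$. This identifies the invariant sets, and convergence of the copulas follows from \eqref{eq:sob} by dominated convergence.

Clearly $\Bd\subseteq\sigma_{C_A^n}$. Conversely, suppose that $\norm{T^nf}=\norm f$ with $n\ge2$, and put $\varphi=Tf$. Then
\[\norm f=\norm{T^2f}=\norm{TQ\varphi}\le\norm{Q\varphi}\le\norm\varphi\le\norm f.\]
So $\varphi\in\Hs$ and $\iprod{K\varphi,\varphi}=\norm{T\varphi}^2=\norm\varphi^2$, whence $\varphi\in L^2(\Bd)$. Since the contraction $T$ preserves the norm of $f$, we get $f=T^*Tf=T^*\varphi=\varphi$. Lemma \ref{lem:norm} now gives $\sigma_{C_A^n}=\Bd$. The argument for $\sigma^*_{C_A^n}$ is symmetric.
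\end{proof}

\section{Copulas of groups}\label{sec:groups}

In this section $G$ is a group. Let $\theta$ be the norm of $K$ on the functions of mean zero. Lemma \ref{lem:T} shows that $QT^n=K^n$ on $\Hs$, and together with \eqref{eq:powers} this gives
\begin{equation}\label{eq:rho}
\theta^n\le\rho(C_A^n)\le\theta^{n-2}\qquad\text{for }n\ge2.
\end{equation}
The next proof adapts the martingale method for spectral gaps \cite{Nac}, with a likely event to the right serving as a constraint, as in \cite{MT}.

\begin{lem}\label{lem:finite}
If $G$ is finite, then $\theta<1$.
\end{lem}
\begin{proof}
Choose a shortest word $w_g$ for each $g\in G$, and a derivation from $sw_g$ to $w_{\pi(s)g}$ for each $s$ and $g$. Working from the right, these reduce any word $u$ to $w_{\pi(u)}$ through words of length at most $|u|+r$, with $r$ independent of $u$. So one value of $r$ serves in Lemma \ref{lem:moves} for all pairs of words of equal length and value.

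Cut $s_1s_2\cdots$ into words $Z_1,Z_2,\dots$ of length $m\ge\ell$, and call such a word \emph{good} if it has at least $r+\ell$ blanks. Let $E_n$ be the conditional expectation given $Z_1,\dots,Z_n$. Let $R_n$ be the orthogonal projection that averages over $(Z_n,Z_{n+1})$, given $\pi(Z_nZ_{n+1})$ and all other letters, when $Z_{n+2}$ is good, and does nothing otherwise.

Take $f\in\Hs$ of mean zero and put $d_n=E_nf-E_{n-1}f$. We claim that
\begin{equation}\label{eq:Rd}
\norm{R_nd_n}\le\tfrac14\norm{d_n}
\end{equation}
if $m$ is large, independently of $f$ and $n$. The event that $Z_{n+2}$ is not good is independent of $d_n$, and its probability tends to zero as $m\to\infty$. On the complementary event, fix $Z_1,\dots,Z_{n-1}$, so that $d_n$ becomes a function of $Z_n$ with mean zero. If $\nu_m$ denotes the law of $g_m$, then
\[\EE[d_n\mid\pi(Z_nZ_{n+1})=g]=\EE\left[d_n\Bigl(\frac{\nu_m(\pi(Z_n)^{-1}g)}{\nu_{2m}(g)}-1\Bigr)\right].\]
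The factor in parentheses tends to zero uniformly, since a lazy walk on a finite group converges to the uniform law. This proves \eqref{eq:Rd}, and we fix such an $m$.

Put $\Delta_n=E_{n+3}-E_{n-1}$, so that $\sum_n\norm{\Delta_n\psi}^2\le4\norm\psi^2$ for all $\psi$. From $\norm{d_n}^2=\iprod{\Delta_nf,d_n}$ and \eqref{eq:Rd} we obtain
\[\norm{d_n}\le\norm{(1-R_n)\Delta_nf}+\tfrac14\norm{\Delta_nf}.\]
Since $\sum_n\norm{d_n}^2=\norm f^2$, Minkowski's inequality yields
\begin{equation}\label{eq:mart}
\norm f^2\le4\sum_n\norm{(1-R_n)\Delta_nf}^2.
\end{equation}

The operators $R_n$ and $P_{(n-1)m+j}$, $1\le j\le3m$, act only on $Z_n,\dots,Z_{n+3}$. By Lemma \ref{lem:moves}, a function fixed by all the latter is fixed by $R_n$. Comparing quadratic forms on the finite-dimensional space $L^2(\Sigma^{4m})$, we find a constant $c$, independent of $n$, with
\begin{equation}\label{eq:comp}
1-R_n\le c\sum_{j=1}^{3m}(1-P_{(n-1)m+j}).
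\end{equation}
Let $J_j=\set{j,j+m,j+2m,\dots}$. For $i=(n-1)m+j$, the projection $1-P_i$ commutes with $\Delta_n$ and annihilates $P_{J_j}f$. Hence $\norm{(1-P_i)\Delta_nf}\le\norm{\Delta_n(f-P_{J_j}f)}$. With \eqref{eq:mart} and \eqref{eq:comp} this gives
\[\norm f^2\le16c\sum_{j=1}^{3m}\norm{f-P_{J_j}f}^2.\]

Finally, write $J_j=\set{i_1<i_2<\cdots}$. Then $1-P_{J_j}$ is the sum of the mutually orthogonal projections $O_k=P_{i_1}\cdots P_{i_{k-1}}(1-P_{i_k})$, and $1-P_J\ge\sum_{k\colon i_k\in J}O_k$. By \eqref{eq:J}, $1-K\ge2^{-\ell}(1-P_{J_j})$. We conclude that $\norm f^2\le48\,cm\,2^\ell\iprod{(1-K)f,f}$, so $\theta<1$.
\end{proof}

\begin{lem}\label{lem:infinite}
If $G$ is infinite, then $\theta=1$.
\end{lem}
\begin{proof}
This is clear if $\Bd$ is non-trivial, so we may assume that $G$ is amenable. Given $\eta>0$, choose a finite nonempty $F\subseteq G$ with $|\pi(u)F\triangle F|\le\eta|F|$ whenever $|u|\le\ell$. Give the elements of $G$ independent uniform labels in $I$ and independent fair signs. Let $\varphi(g)$ be the sign of the element of $gF$ with the least label. Then $\varphi(g)\ne\varphi(g\pi(u))$ with probability at most $\eta$ for $|u|\le \ell$. Also, $\varphi(g)$ and $\varphi(g')$ are independent when $gF\cap g'F=\emptyset$.

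Put $f=\varphi(g_n)\in\Hs$ and let $(X,Y)$ have copula $C_A$. The walks read from $X$ and $Y$ agree at time zero and at the end of each column word of $X$, hence at some time in $(n-\ell,n]$. Averaging over $\varphi$, we get
\[\EE_\varphi\iprod{(1-K)f,f}=\tfrac12\,\EE(f(X)-f(Y))^2\le4\eta,\]
whereas
\[\EE_\varphi\Bigl(\int f\,d\lambda\Bigr)^2\le|F|^2\max_g\PP(g_n=g)\to0.\]
The average variance of $f$ therefore tends to one, and $1-\theta\le4\eta$.
\end{proof}

\begin{thm}\label{thm:groups}
In the setting of Theorem \ref{thm:main}, suppose that $G$ is a group.
\begin{enumerate}
\item If $G$ is finite, then $\rho(C_A^n)\to0$ exponentially and $C_A^n\to\Pi$.
\item If $G$ is infinite and $\Bd$ is trivial, then $C_A^n\to\Pi$ and $\sigma_{C_A^n}$ is trivial for $n\ge2$, but $\rho(C_A^n)=1$ for every $n$.
\item If $\Bd$ is non-trivial, then every $C_A^n$ is non-atomic, and so is the limit $C_\infty$.
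\end{enumerate}
\end{thm}
\begin{proof}
Combine Theorem \ref{thm:main}, Proposition \ref{prop:dich} and \eqref{eq:rho} with the last two lemmas. For $n=1$, recall that $C_A$ is factorizable.
\end{proof}

\begin{exam}
Let $\Sigma=\set{\bl,a,a^{-1},b,b^{-1}}$, with uniform weights and the four cancellation relations. Then $G$ is a free group, $\ell=2$, and $A$ has order $210$. The boundary is generated by the infinite reduced word to which the walk converges \cite{KV}. So the reduced word spelled by the digits of $X_0$ equals that of $X_n$ for all $n$. For $n\ge2$, every function of $X_0$ that is also a function of $X_n$ is a function of this word.

Adding the relation $ab=ba$ gives $G=\Z^2$, whose boundary is trivial. The new matrix has the same row and column sums, but falls under case 2.
\end{exam}

\begin{exam}
Add instead the relation $ab=bba$, which gives the Baumslag--Solitar group $BS(1,2)$, and let $\nu$ vary. The boundary is trivial if and only if $\nu(a)=\nu(a^{-1})$ \cite{Kai}. All the resulting matrices have the same zero pattern, yet $C_A*C_A$ is non-atomic exactly when $\nu(a)\ne\nu(a^{-1})$.
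\end{exam}

\section{Rational transformation matrices}

Let $A$ be any rational transformation matrix. The operator $T_{C_A}$ maps a rational-valued function of the first $k$ row digits to an explicit rational-valued function of the first $k$ column digits. It is a contraction, so its value on any rational step function can be computed in $L^2$ to any accuracy. The same holds for $T_{C_A}^*$ and for products of the two. In particular, $C_A^n$ and $\norm{C_A^n}_S$ are computable uniformly in $A$ and $n$.

Whenever we apply Definition \ref{def:A} below, we first add a blank letter to the presentation and take $\nu$ uniform.

\begin{thm}\label{thm:mixing}
No algorithm decides, for a rational transformation matrix $A$, whether $C_A^n\to\Pi$. This remains true under the promise that $C_A$ is factorizable and that either $\rho(C_A^n)\to0$ exponentially or $C_A^n$ converges to a non-atomic idempotent.
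\end{thm}
\begin{proof}
By the Adian--Rabin theorem \cite{Rab}, no algorithm decides whether a finitely presented group $H$ is trivial. Let $G$ be the free product of three copies of $H$, presented as a monoid. If $H$ is trivial, case 1 of Theorem \ref{thm:groups} applies. Otherwise $G$ contains a free group of rank two. It is then not amenable, and case 3 applies.
\end{proof}

\begin{thm}\label{thm:limit}
There is a rational transformation matrix $A$ such that $C_A$ is factorizable and $C_A^n$ converges in the modified Sobolev norm to a copula $C_\infty$ that is not a computable function. Moreover, $\norm{C_\infty}_S$ is not a computable real number.
\end{thm}
\begin{proof}
Take a finitely presented monoid $H$ with unsolvable word problem \cite{Post}, and form $G$ by adding a generator $t$ that occurs in no relation. The value in $H$ of the letters preceding the first $t$ is invariant under moves, so it is $\Bd$-measurable. For a word $u$ in the generators of $H$, consider the probability density
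\[\varphi_u=T_\infty\one_{[ut]}/\PP([ut]).\]
If $u=v$ in $H$, then $\varphi_u$ and $\varphi_v$ have the same integral $h_B(\pi(ut))$ over each $B\in\Bd$, so they are equal. Otherwise their supports are disjoint, and $\norm{\varphi_u-\varphi_v}^2\ge2$.

Now $\iprod{T_\infty\one_B,T_\infty\one_{B'}}$ is the mass that $C_\infty$ gives to $B\times B'$, and the cylinders are finite unions of rational intervals. So $\norm{\varphi_u-\varphi_v}^2$ is an explicit rational combination of values of $C_\infty$ at rational points. Computing $C_\infty$ would therefore solve the word problem.

Since $T_\infty T^n=T_\infty$, and likewise for $T^*$, formula \eqref{eq:sob} gives
\[\norm{C_A^n-C_\infty}_S^2=\norm{C_A^n}_S^2-\norm{C_\infty}_S^2.\]
If $\norm{C_\infty}_S$ were computable, we could find $n$ making the left side as small as desired. A difference $F$ of copulas is $1$-Lipschitz in each variable and vanishes on the boundary of $I^2$. If $|F(x,y)|=d$, it follows that $\int_0^1|\partial_1F(u,v)|^2\,du\ge d^2/4$ for $|v-y|\le d/2$. Thus $\sup|F|^3\le4\norm F_S^2$, and $C_\infty$ would be computable.
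\end{proof}

For this matrix, the Siburg--Stoimenov measure of dependence $(3\norm{C_A^n}_S^2-2)^{1/2}$ of \cite{SS} decreases to a non-computable number.

To determine the complexity of non-atomicity, we need monoids with infinitely many relations. Murskii \cite{Mur} embedded recursively presented semigroups in finitely presented ones. An arbitrary embedding is not enough here, because the random walk also spells all words in the auxiliary generators. The next lemma controls those words. Its proof combines Post's encoding of machines \cite{Post} with machines that halt from every configuration, a device that goes back to Davis \cite{Dav}.

\begin{lem}\label{lem:corner}
Let $H$ be a monoid given by a recursively enumerable set of relations on a finite alphabet $\Xi$, where a letter $o\in\Xi$ represents the identity. From an enumeration of the relations one can compute a finite presentation of a monoid $G$, with $\Xi$ among its generators, with the following properties.
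\begin{enumerate}
\item Two nonempty words over $\Xi$ are equal in $G$ if and only if they are equal in $H$.
\item These words represent exactly the elements of $oGo$.
\end{enumerate}
Thus $H$ is identified with $oGo$.
\end{lem}
\begin{proof}
Enumerate as $(u_k,v_k)$, $k\ge0$, the pairs of nonempty words that have equal length and equal value in $H$. We use a deterministic machine working on a finite nonempty tape whose length never changes. Each tape symbol $\alpha$ has a \emph{data} component $\bar\alpha\in\Xi$. In a non-halting state $q$, reading $\alpha$, the machine writes a symbol $\alpha'$ and tries to move in a prescribed direction. If there is a cell in that direction, it moves and enters a state $q'$. If not, it stays and enters a state $q''$. We require a start state $q_0$, a halting state $q_1$, and three properties.
\begin{enumerate}
\item[(M1)] The machine halts from every configuration.
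\item[(M2)] A run started in state $q_0$, anywhere on any tape, ends with data of the same value in $H$ as the initial data.
\item[(M3)] For each $k$ there are $j$ and a tape with data $u_ko^j$ on which the run started in state $q_0$ at the first cell ends with data $v_ko^j$.
\end{enumerate}

To build it, let $N$ be an ordinary Turing machine with a word over $\Xi$ on one track and a number $k$, written as an initial run of ones, on another. It computes $(u_k,v_k)$. If the word begins with $u_k$, it replaces this prefix by $v_k$ and accepts; otherwise it rejects. The head of our machine sweeps the tape, turning only at the ends, and passes through three phases in a fixed order. The first phase copies the data to the input track of $N$, leaves the track holding $k$ as it is, and initializes all other tracks. In the second phase, each round trip simulates one step of $N$ and permanently marks one unmarked cell. The machine halts if no such cell is left, or if $N$ rejects or tries to leave the tape. If $N$ accepts, the third phase copies its word to the data track and halts. The marks bound the number of sweeps from any configuration, which gives (M1). Only the third phase changes the data, which gives (M2). Taking $j$ large gives (M3).

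The generators of $G$ are the letters of $\Xi$ and, for each tape symbol $\alpha$ and state $q$, a \emph{left letter} $\alpha^L$, a \emph{right letter} $\alpha^R$ and a \emph{head} $\alpha^q$. For $x\in\Xi$ and tape symbols $\alpha,\beta$ we impose
\begin{gather}
ox=xo=x,\qquad\alpha^Lx=\bar\alpha x,\qquad x\alpha^R=x\bar\alpha,\qquad\alpha^L\beta^R=\bar\alpha\bar\beta,\label{eq:clean}\\
\alpha^{q_0}=\alpha^{q_1}=\bar\alpha.\label{eq:start}
\end{gather}
For each instruction moving to the right we impose
\begin{equation}\label{eq:step}
\alpha^q\beta^R=(\alpha')^L\beta^{q'},\qquad\alpha^qy=(\alpha')^{q''}y,
\end{equation}
where $y$ runs through the generators that are not right letters. Instructions moving to the left give the mirror images of these relations.

In an arbitrary word, the \emph{domain} of a head consists of the head, the maximal run of left letters just before it and the maximal run of right letters just after it. Domains are disjoint, and each describes a configuration. Run the machine to its end in each domain, using (M1). Then replace every letter outside $\Xi$ by its data component and evaluate in $H$. Call the result the \emph{outcome} of the word.

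No relation changes the outcome, in any context. The letters in \eqref{eq:clean} lie in no domain, and these relations alter no domain. The relations \eqref{eq:step} perform one step in one domain and leave the extent of every domain unchanged. The relations \eqref{eq:start} create or remove one domain without affecting the others; this is harmless for $q_1$, and also for $q_0$ by (M2). Hence words over $\Xi$ that are equal in $G$ are equal in $H$.

Next, consider a word $owo$. Each domain has a neighbouring letter on both sides. So \eqref{eq:step} runs every head to the state $q_1$, and \eqref{eq:start} removes it. The last left letter is then followed by a right letter or a letter of $\Xi$, and \eqref{eq:clean} removes it. Once all left letters are gone, the right letters are removed from left to right. The result is a word over $\Xi$, which proves the second assertion.

Finally, \eqref{eq:clean} and \eqref{eq:start} turn the middle factor of $o\,(u_ko^j)\,o$, from right to left, into the initial configuration of (M3). The procedure just described leads to $o\,(v_ko^j)\,o$. Hence $u_k=v_k$ in $G$. Words of unequal length can be padded with $o$, so the first assertion follows.
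\end{proof}

\begin{lem}\label{lem:cof}
From an enumeration of a recursively enumerable set $W\subseteq\set{0,1,2,\dots}$ one can compute a finite monoid presentation whose boundary $\Bd$ is totally atomic if $W$ is cofinite, and non-atomic otherwise.
\end{lem}
\begin{proof}
Write $m\equiv n$ if $m=n$ or $m,n\in W$. There are finitely many classes exactly when $W$ is cofinite. Let $\Xi=\set{o,b,t_0,t_1,\tau}$, and call $t_ib^m$ a \emph{segment} of the class of $m$. Define $H$ by the relations
\[o=1,\qquad\tau^2=1,\qquad\tau b=b\tau,\qquad\tau t_i=t_{1-i}\tau,\]
together with
\begin{equation}\label{eq:delete}
t_ib^m\,w\,t_jb^n\,t_k=t_ib^m\,w\,t_k,
\end{equation}
where $i,j,k\in\set{0,1}$, $m\equiv n$, and $w$ is a possibly empty product of segments. Let $G$ be given by Lemma \ref{lem:corner}, so that $H=oGo$.

Suppose that $W$ is cofinite, and let $u$ be a product of segments in which every class occurs. Each element of $H$ has the form $w\tau^i$, with $w$ a word in $b,t_0,t_1$ and $i\in\set{0,1}$. By \eqref{eq:delete},
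\[ut_0\cdot w\tau^i\cdot t_0=u\,(t_0w)\,t_i\tau^i=ut_i\tau^i.\]
So $ut_0Gt_0=ut_0Ht_0$ has at most two elements. On $[ut_0]$ the walk visits this set at each later occurrence of $t_0$. Hence some $g\in G$ is visited infinitely often with positive probability. On that event, $\one_B=h_B(g)$ for every $B\in\Bd$. The event is not split by $\Bd$, so $\Bd$ has an atom. It is totally atomic by Proposition \ref{prop:dich}.

Suppose now that there are infinitely many classes. Given a word over $\Xi$, delete each $o$ and push each $\tau$ to the right end. Among the segments that are followed by $t_0$ or $t_1$, list in order those that are the first of their class. No relation changes this list, so it is a function $\Lambda$ on $H$. Also, $\Lambda(\gamma)$ is an initial part of $\Lambda(\gamma\gamma')$.

At the times $n$ with $s_n=o$ we have $og_n\in H$, and the lists $\Lambda(og_n)$ increase to a limit $\xi$. This limit is invariant under moves, so it is $\Bd$-measurable. It is almost surely infinite, because every word $t_0b^mt_0$ occurs in $s_1s_2\cdots$.

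Fix any word $u$ in the generators of $G$ and the blank. The lists $\xi(uo\omega)$ and $\xi(u\tau\omega)$ are limits of $\Lambda(\gamma\gamma_n)$ and $\Lambda(\gamma\tau\gamma_n)$, where $\gamma=o\pi(u)o$ and $\gamma_n=o\pi(\omega_1\cdots\omega_n)$ with $\omega_n=o$. Inserting $\tau$ keeps the lengths of all segments and exchanges $t_0$ with $t_1$ in every segment that begins after $\gamma$. As the lists are infinite,
\begin{equation}\label{eq:flip}
\xi(uo\omega)\ne\xi(u\tau\omega)\qquad\text{for almost every }\omega.
\end{equation}
If $B$ were an atom, $\xi$ would be constant on $B$. By martingale convergence there is a word $u$ with $\PP(B\mid[u])>1-\frac12\min\nu$. Then $\PP(B\mid[uo])$ and $\PP(B\mid[u\tau])$ both exceed $\frac12$. So $uo\omega$ and $u\tau\omega$ both lie in $B$ for a set of $\omega$ of positive probability, contradicting \eqref{eq:flip}.
\end{proof}

Recall that a set is $\Pi^0_3$ if it is defined by a decidable relation preceded by quantifiers $\forall\exists\forall$ over the integers. It is \emph{$\Pi^0_3$-complete} if, in addition, every such set is its preimage under a computable map.

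\begin{thm}\label{thm:complete}
Fix $n\ge2$. The set of rational transformation matrices $A$ for which $C_A^n$ is non-atomic is $\Pi^0_3$-complete. The reduction can be made using only matrices for which $C_A$ is factorizable and $C_A^n$ is either non-atomic or totally atomic.
\end{thm}
\begin{proof}
The indices of recursively enumerable sets with infinite complement form a $\Pi^0_3$-complete set \cite[Chapter IV]{Soa}. Lemma \ref{lem:cof} and Theorem \ref{thm:main} give the required reduction.

For the upper bound, let $A$ be any rational transformation matrix, let $C=C_A^n$, and put $V=T_C^*T_C$. By Lemma \ref{lem:norm} and the spectral theorem, the operators $V^k$ decrease to the conditional expectation $E$ given $\sigma_C$. We claim that $C$ is non-atomic if and only if, for every $m\geq 1$, there is a finite partition of $I$ into sets $B_j$, each a finite union of rational intervals with $\lambda(B_j)\le1/m$, such that
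\begin{equation}\label{eq:test}
\sum_j\iprod{V^k\one_{B_j},\one_{B_j}}\ge1-\frac1m\qquad\text{for all }k.
\end{equation}
Indeed, \eqref{eq:test} says that $\sum_j\norm{E\one_{B_j}}^2\ge1-1/m$. If $\sigma_C$ is non-atomic, approximate a partition into $2m$ sets of $\sigma_C$ of equal measure. If $\sigma_C$ has an atom of measure $a$, then $\sum_j(E\one_{B_j})^2$ is at most $1/(ma)$ on the atom and at most $1$ elsewhere. Its integral is at most $1-a+1/m$, so \eqref{eq:test} fails once $m>2/a$.

The sums in \eqref{eq:test} are uniformly computable reals. Hence \eqref{eq:test} is expressed by universal quantifiers over a decidable relation, and the whole criterion has the form $\forall\exists\forall$.
\end{proof}

\end{document}
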